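\documentclass[journal]{IEEEtran}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{algorithmic,algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\yb}{\bar{\mathbf{y}}}
\newcommand{\gb}{\bar{\mathbf{g}}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A Short Convergence Proof for Distributed Stochastic Nonsmooth
Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Kungurtsev states that the decentralized stochastic subgradient
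method, applied to a sum of maxima of smooth functions, almost surely reaches
consensus, has convergent objective values, and has only critical limit points.
Results of this kind are usually proved through a differential inclusion and a
Sard-type condition, or through the gradient of a Moreau envelope and an
excursion argument.

This paper proves the full theorem without these tools, from the subgradient
inequality and the supermartingale convergence theorem. The idea is to use all
Moreau envelopes at once. Each of them converges along the iterates and they
approximate the objective uniformly there, so the objective values converge.
Criticality then follows by passing to the limit in one inequality.
\end{abstract}

\section{Introduction}
Let $n$ agents, placed at the vertices of a graph, cooperate to solve
\begin{equation}\label{eq:P}
\min_{\bth\in\R^m}\, F(\bth):=\sum_{i=1}^n f_i(\bth),
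\end{equation}
where the functions $f_i:\R^m\to\R$ may be neither smooth nor convex. Agent $i$
can sample noisy subgradients of $f_i$ and talk to its neighbors. In the
decentralized stochastic subgradient method, it alternates a subgradient step
with an average over its neighborhood.

The main theorem of Kungurtsev~\cite[Theorem 3, with Lemma 1 and
Theorem 2]{kung} concerns functions $f_i$ that are maxima of uniformly smooth
functions. It says that if the iterates are bounded, then almost surely the
agents agree in the limit, the values of $F$ converge, and all limit points are
critical. Our purpose is to give a short and self-contained proof.

\subsection{Related works}
The existing arguments fall into two groups. The first compares the iterates
with a differential inclusion. The proof in~\cite{kung} takes consensus
from~\cite{bianchi}, a stochastic approximation theorem from~\cite{kushner},
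and the identification of limit points from~\cite{tame}. The last step needs
descent along trajectories, for which a Whitney stratification is invoked, and
the \emph{weak Sard condition} that the noncritical values of $F$ are dense.
The later papers~\cite{swenson,zhang} develop the continuous-time approach for
other classes of nonsmooth functions and other algorithms.

The second group treats weakly convex functions, whose study goes back to
Nurminskii~\cite{nurminskii}. Davis and Drusvyatskiy~\cite{dd} discovered that
a Moreau envelope serves as a potential for the stochastic subgradient method,
with a decrease governed by the norm of its gradient. This was carried over to
networks in~\cite{chen,hu}, which contain results on the convergence of the
envelope values and on the smallest gradient norm along the iterates. To reach
\emph{every} limit point, one has to turn a lower limit into a limit. For a
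single agent this is done in~\cite{limilzarek,lizhao}. The gradient of the
envelope is Lipschitz continuous, so each excursion of its norm between two
positive levels costs a fixed amount of potential, and only finitely many
excursions can occur.

This second group is the closest to our work, and combining~\cite{chen}
with~\cite{limilzarek} is the simplest earlier route to the theorem that we
know. Envelopes with a varying parameter also appear in~\cite{condat}, where
they give finite-horizon bounds for convex problems.

\subsection{Contributions}
We keep the potential of~\cite{dd}, but we measure its decrease by the gap
between the objective and the envelope (the proximal gap of bundle
methods~\cite{diaz}), and we let the envelope parameter tend to infinity. This
gives convergence of the objective values \emph{first}, and criticality as a
consequence. To our knowledge this way of concluding is new.

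Compared with the route through~\cite{chen,limilzarek}, the proof retains the
consensus estimate and the supermartingale step. It dispenses with proximal
points, with the differentiability of the envelope, with the Lipschitz
continuity of its gradient or of the proximal map, and with the excursion
argument. Their place is taken by the bound~\eqref{eq:gap}, which comes from
minimizing a quadratic.

No hypothesis is added to those of~\cite{kung}. We do not use its condition on
active sets, a Sard condition, a lower bound on $F$, or any regularity of the
stepsizes. Its statement about the differential inclusion is recovered
afterwards as Corollary~\ref{cor:di}.

\section{Assumptions and Preliminaries}

\subsection{System model}
Assumptions 1--5 are numbered as in~\cite{kung}, and each is implied by its
counterpart there. For a locally Lipschitz function $h$, the Clarke
subdifferential $\partial h(\bth)$ is the set of $\bg$ such that
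\[
\langle\bg,\bv\rangle\le\limsup_{\bu\to\bth,\ t\downarrow0}
\frac{h(\bu+t\bv)-h(\bu)}{t}\quad\text{for all }\bv.
\]
The point $\bth$ is \emph{critical} if $0\in\partial h(\bth)$.

The agents average with a doubly stochastic $n\times n$ matrix $P=(p_{ij})$
whose off-diagonal entries vanish outside the edges of the graph. Put
$J=\frac1n\mathbf{1}\mathbf{1}^T$ and $Q=P-J$.

\begin{assumption}\label{as:beta}
The spectral radius $\beta$ of $Q$ is less than one.
\end{assumption}

If $P$ has real eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$, as
in~\cite{kung}, then $\beta=\max\{|\lambda_2|,|\lambda_n|\}$.

At iteration $k$, agent $i$ holds a point $\bx^k_{(i)}$ and receives an oracle
output $\by^k_{(i)}$. The history is a filtration $(\cF_k)$ for which
$\bx^k_{(i)}$ is $\cF_k$-measurable and $\by^k_{(i)}$ is
$\cF_{k+1}$-measurable. The output is bounded, and is a subgradient plus a
martingale difference.

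\begin{assumption}\label{as:noise}
There is a constant $B$ such that, for all $i$ and $k$,
$\|\by^k_{(i)}\|\le B$ and
\[
\bg^k_{(i)}:=\E[\by^k_{(i)}\mid\cF_k]\in\partial f_i(\bx^k_{(i)}).
\]
\end{assumption}

\begin{assumption}\label{as:weak}
There is $L\ge0$ such that $f_i+\frac L2\|\cdot\|^2$ is convex for every $i$.
\end{assumption}

In~\cite{kung}, $f_i=\max_j f_{i,j}$, where every $\nabla f_{i,j}$ is
$L$-Lipschitz. Then each $f_{i,j}+\frac L2\|\cdot\|^2$ has a monotone gradient
and is convex. The maximum over $j$ is convex too, so
Assumption~\ref{as:weak} holds.

We use textbook facts from two sources. First, a finite convex function is
locally Lipschitz, its Clarke and convex subdifferentials agree, and adding a
$C^1$ function shifts the Clarke subdifferential by the
gradient~\cite[Secs. 2.2--2.3]{clarke}. So $f_i$ is Lipschitz on bounded sets,
and for $\bg\in\partial f_i(\bx)$ and all $\bu$,
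\begin{equation}\label{eq:sub}
f_i(\bu)\ge f_i(\bx)+\langle\bg,\bu-\bx\rangle-\tfrac L2\|\bu-\bx\|^2.
\end{equation}
Second, a stopped supermartingale is a supermartingale, and a supermartingale
bounded below by a constant converges almost surely to a finite limit. So does
a martingale bounded in $L^2$~\cite[Chs. 10--12]{williams}.

\subsection{Some Examples}
Assumption~\ref{as:weak} holds for a Lipschitz convex function composed with a
map that has a Lipschitz Jacobian~\cite{dd}, such as the phase retrieval loss
$|\langle\mathbf a,\bth\rangle^2-b|$. Like the assumption in~\cite{kung}, it
excludes concave kinks such as $-|t|$, and so it does not cover general ReLU
networks.

Avoiding the weak Sard condition also closes a gap, because that condition does
not follow from the assumptions of~\cite{kung}. Whitney~\cite{whitney}
constructed a $C^2$ function on $\R^3$ that is not constant on an arc of
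critical points. Multiply it by a smooth compactly supported function equal to
one near the arc. The product has a bounded Lipschitz gradient, so it satisfies
\cite[Assumption 3]{kung} with a single smooth piece, yet its critical values
contain an interval. Theorem~\ref{th:main} applies to this function.

\section{Preliminaries and Algorithm}
The method of~\cite{kung} is stated as Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Decentralized stochastic subgradient method}
\label{alg}
\begin{algorithmic}
\STATE Fix $\bx^0\in\R^m$ and set $\bx^0_{(i)}=\bx^0$ for all $i$.
\FOR{$k=0,1,2,\dots$}
\STATE Each agent $i$ samples $\by^k_{(i)}$ at $\bx^k_{(i)}$ and sets
\[
\bx^{k+1}_{(i)}=\sum_{j=1}^n p_{ij}\bigl(\bx^k_{(j)}-\gamma_k\by^k_{(j)}\bigr).
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $X^k$ and $Y^k$ are the $n\times m$ matrices with rows $\bx^k_{(i)}$ and
$\by^k_{(i)}$, the update reads
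\begin{equation}\label{eq:step}
X^{k+1}=P(X^k-\gamma_kY^k).
\end{equation}
This is the stacked formula of~\cite{kung}. The agentwise formula printed there
can also be read as $X^{k+1}=PX^k-\gamma_kY^k$. All results below hold for both
updates.

\begin{assumption}\label{as:step}
The stepsizes $\gamma_k\ge0$ are deterministic, with $\sum_k\gamma_k=\infty$
and $\sum_k\gamma_k^2<\infty$.
\end{assumption}

The argument has four steps.
\begin{enumerate}
\item The disagreement between the agents is square summable.
\item Hence~\eqref{eq:sub} holds at the mean iterate, up to a small error.
\item Hence every Moreau envelope with a large enough parameter converges along
the mean iterates.
\item Letting the parameter grow gives the theorem.
\end{enumerate}

\section{Convergence Analysis}
Write $f=F/n$, and let $\xb^k$, $\yb^k$, $\gb^k$ be the averages over $i$ of
$\bx^k_{(i)}$, $\by^k_{(i)}$, $\bg^k_{(i)}$. Since
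$\mathbf 1^TP=\mathbf 1^T$,
\begin{equation}\label{eq:mean}
\xb^{k+1}=\xb^k-\gamma_k\yb^k,\qquad \E[\yb^k\mid\cF_k]=\gb^k,
\end{equation}
and both $\yb^k$ and $\gb^k$ have norm at most $B$. One hypothesis
of~\cite{kung} remains to be stated. All five are in force from now on.

\begin{assumption}\label{as:bound}
With probability one, $\sup_{i,k}\|\bx^k_{(i)}\|<\infty$.
\end{assumption}

\subsection{Consensus}
The following estimate is standard; compare~\cite{nedic,chen}.

\begin{lemma}\label{lem:cons}
There are deterministic numbers $\delta_k\to0$ with
$\sum_k\gamma_k\delta_k<\infty$ such that
$\|\bx^k_{(i)}-\xb^k\|\le\delta_k$ for all $i$ and $k$.
\end{lemma}
\begin{proof}
The rows of $D^k=(I-J)X^k$ are $\bx^k_{(i)}-\xb^k$, and $D^0=0$. As
$(I-J)P=Q=Q(I-J)$, the update~\eqref{eq:step} gives
$D^{k+1}=QD^k-\gamma_kQY^k$. For the other update, the last term is
$\gamma_k(I-J)Y^k$. In both cases this term has Frobenius norm at most
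$c\gamma_k$ for a constant $c$, so
\[
\|D^k\|_F\le\delta_k:=c\sum_{j<k}\|Q^{k-1-j}\|\,\gamma_j .
\]
Since $\beta<1$, the operator norms $\|Q^j\|$ are summable. The convolution of
a summable and a square summable sequence is square summable. Thus
$\sum_k\delta_k^2<\infty$, and $\sum_k\gamma_k\delta_k<\infty$ by the
Cauchy--Schwarz inequality.
\end{proof}

\subsection{The Subgradient Inequality at the Mean}
We move~\eqref{eq:sub} from the agents to their mean, in the way that
subgradients are transported in convex analysis~\cite[Ch. XI]{hul}.

\begin{lemma}\label{lem:sub}
There are $\cF_k$-measurable $\varepsilon_k\ge0$ such that, for all $\bu$,
\begin{equation}\label{eq:submean}
f(\bu)\ge f(\xb^k)+\langle\gb^k,\bu-\xb^k\rangle
-\tfrac L2\|\bu-\xb^k\|^2-\varepsilon_k .
\end{equation}
For each $K$ there is a constant $C_K$ such that
$\varepsilon_k\le C_K\delta_k$ whenever $\|\xb^k\|\le K$.
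\end{lemma}
\begin{proof}
Let $q_i(\bu)$ be the right side of~\eqref{eq:sub} for $\bx=\bx^k_{(i)}$ and
$\bg=\bg^k_{(i)}$. The average $q$ of the $q_i$ satisfies $q\le f$. It is a
quadratic with Hessian $-LI$ whose gradient at $\xb^k$ is $\gb^k$. Expanding it
about $\xb^k$ gives~\eqref{eq:submean} with
$\varepsilon_k=f(\xb^k)-q(\xb^k)$.

If $\|\xb^k\|\le K$, and $M$ is a Lipschitz constant for all $f_i$ on the ball
of radius $K+\max_j\delta_j$ about the origin, then
$f_i(\xb^k)-q_i(\xb^k)\le(M+B+\frac L2\max_j\delta_j)\,\delta_k$. Average over
$i$.
\end{proof}

\subsection{Convergence}
Fix an integer $r>L$ and define
\begin{gather*}
\phi_k(\bu)=f(\bu)+\tfrac r2\|\bu-\xb^k\|^2,\\
V_k=\inf_{\bu}\phi_k(\bu),\qquad \Delta_k=f(\xb^k)-V_k .
\end{gather*}
Thus $V_k$ is the value at $\xb^k$ of a Moreau envelope of $f$. By continuity
the infimum may be taken over $\mathbb{Q}^m$, so $V_k$ is $\cF_k$-measurable.
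In this notation,~\eqref{eq:submean} becomes
\begin{equation}\label{eq:key}
\phi_k(\bu)-f(\xb^k)+\varepsilon_k\ge
\langle\gb^k,\bu-\xb^k\rangle+\tfrac{r-L}2\|\bu-\xb^k\|^2 .
\end{equation}
The right side is at least $-B^2/(2(r-L))$. Also
$V_k\le\phi_k(\xb^k)=f(\xb^k)$. Therefore
\begin{equation}\label{eq:gap}
0\le\Delta_k\le\frac{B^2}{2(r-L)}+\varepsilon_k .
\end{equation}
For each fixed $k$, the point $\xb^k$ lies in a deterministic ball
by~\eqref{eq:mean}, so $\varepsilon_k$, $\Delta_k$ and $V_k$ are bounded random
variables.

The next proof combines the one-step computation of~\cite{dd}, done here
without a minimizer, with the stopping argument of Robbins and
Siegmund~\cite{rs}.

\begin{lemma}\label{lem:env}
Almost surely, $V_k$ converges to a finite limit and
$\sum_k\gamma_k\Delta_k<\infty$.
\end{lemma}
\begin{proof}
Fix $\bu\in\mathbb{Q}^m$. Expanding the square in $\phi_{k+1}(\bu)$ by
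means of~\eqref{eq:mean},
\[
V_{k+1}\le\phi_k(\bu)+r\gamma_k\langle\yb^k,\bu-\xb^k\rangle
+\tfrac r2\gamma_k^2B^2 .
\]
Condition on $\cF_k$ and apply~\eqref{eq:key}, dropping its quadratic term.
With $b_k=r\gamma_k\varepsilon_k+\frac r2\gamma_k^2B^2$, we get
\[
\E[V_{k+1}\mid\cF_k]\le(1+r\gamma_k)\phi_k(\bu)-r\gamma_kf(\xb^k)+b_k .
\]
The infimum over the countably many $\bu$ gives
\[
\E[V_{k+1}\mid\cF_k]\le V_k-r\gamma_k\Delta_k+b_k .
\]
Hence $S_k=V_k+\sum_{j<k}(r\gamma_j\Delta_j-b_j)$ is a supermartingale.

For an integer $N\ge\|\bx^0\|$, let $\tau$ be the first $k$ with
$\|\xb^k\|>N$. For $k\le\tau$ we have $\|\xb^k\|\le N+B\max_j\gamma_j$. By
Lemmas~\ref{lem:cons} and~\ref{lem:sub} and by~\eqref{eq:gap}, both $|V_k|$ and
$\sum_{j<k}b_j$ are then bounded by a deterministic constant independent
of~$k$. So $S_{\min(k,\tau)}$ is bounded below and converges almost surely.

On the event $\{\tau=\infty\}$ it follows that, almost surely, the
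nondecreasing sequences $\sum_{j<k}b_j$ and $\sum_{j<k}\gamma_j\Delta_j$ are
bounded. They therefore converge, and so does $V_k$. By
Assumption~\ref{as:bound}, the union of these events over $N$ has probability
one.
\end{proof}

\subsection{Properties of Limit Points}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:beta}--\ref{as:bound}, the following hold almost
surely for every agent $i$.
\begin{enumerate}
\item $\|\bx^k_{(i)}-\xb^k\|\to0$.
\item $F(\xb^k)$ and $F(\bx^k_{(i)})$ converge to the same finite limit.
\item Every limit point of $(\xb^k)$ or of $(\bx^k_{(i)})$ is critical for $F$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:cons}. Since $F$ is Lipschitz on bounded
sets, it suffices to prove the other two for $\xb^k$. Fix a sample path on
which the iterates are bounded and Lemma~\ref{lem:env} holds for every integer
$r>L$. On this path $\varepsilon_k\to0$.

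For each $r$ we have $f(\xb^k)=V_k+\Delta_k$, where $V_k$ converges.
By~\eqref{eq:gap},
\[
\limsup_k f(\xb^k)-\liminf_k f(\xb^k)\le\frac{B^2}{2(r-L)} .
\]
The left side does not depend on $r$. Letting $r\to\infty$ shows that
$f(\xb^k)$ converges.

Now fix one $r$. The gap $\Delta_k=f(\xb^k)-V_k$ is a difference of convergent
sequences, so it has a limit. This limit is zero, because
$\sum_k\gamma_k\Delta_k<\infty$ and $\sum_k\gamma_k=\infty$. Let $\bth$ be the
limit of a subsequence of $(\xb^k)$. Passing to the limit along it in
$f(\xb^k)-\Delta_k\le\phi_k(\bu)$ gives
\[
f(\bth)\le f(\bu)+\tfrac r2\|\bu-\bth\|^2\quad\text{for all }\bu .
\]
Thus $(f(\bth+t\bv)-f(\bth))/t\ge-\frac r2t\|\bv\|^2$ for all $\bv$ and $t>0$,
and $0\in\partial F(\bth)$ by the definition of $\partial$.
\end{proof}

The main theorem is now proved. On the way to it, \cite[Theorem 2]{kung}
relates the iterates to the differential inclusion
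\begin{equation}\label{eq:di}
\dot{\bth}(t)\in-\partial F(\bth(t)).
\end{equation}
We have not needed that statement, but we can deduce it.

Following~\cite{bhs}, call a compact set \emph{invariant} if through each of
its points there passes a solution of~\eqref{eq:di}, defined on $\R$, that
stays in the set. Call it \emph{internally chain transitive} if, for all
$\epsilon,T>0$, any two of its points can be joined by finitely many solution
arcs inside the set, each of duration greater than $T$, with jumps of size at
most $\epsilon$. Put $t_k=\sum_{j<k}\gamma_j$, and let $\xb(t)$ be the
piecewise linear path with $\xb(t_k)=\xb^k$.

\begin{corollary}\label{cor:di}
Almost surely, the set $\Lambda$ of limit points of $(\xb^k)$ is nonempty,
compact, invariant and internally chain transitive, and
$\dist(\xb^k,\Lambda)\to0$. Moreover, for every $T>0$,
\begin{equation}\label{eq:flat}
\max_{0\le s\le T}\|\xb(t+s)-\xb(t)\|\to0\quad\text{as }t\to\infty .
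\end{equation}
So along any subsequence with $\xb^k\to\bth$, the paths $\xb(t_k+\cdot)$
converge locally uniformly to the constant solution $\bth$ of~\eqref{eq:di}.
\end{corollary}
\begin{proof}
A bounded sequence approaches its set of limit points, which is nonempty and
compact. By Theorem~\ref{th:main}, each point of $\Lambda$ is a constant
solution, so $\Lambda$ is invariant.

Let $\bth,\bth'\in\Lambda$ and $\epsilon>0$. For large $j$, both
$\dist(\xb^j,\Lambda)$ and $\|\xb^{j+1}-\xb^j\|$ are at most $\epsilon/3$. Take
a stretch of such iterates that starts within $\epsilon/3$ of $\bth$ and ends
within $\epsilon/3$ of $\bth'$. Replace its ends by $\bth$ and $\bth'$, and its
other terms by nearest points of $\Lambda$. The constant solutions at these
points form the required chain.

For~\eqref{eq:flat}, note that the partial sums of
$\sum_j\gamma_j(\yb^j-\gb^j)$ form a martingale bounded in $L^2$, so the series
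converges almost surely. Put
$\bw^k=\xb^k-\sum_{j\ge k}\gamma_j(\yb^j-\gb^j)$. Then $\bw^k-\xb^k\to0$ and
$\bw^{j+1}=\bw^j-\gamma_j\gb^j$. Apply~\eqref{eq:submean} at index $j\ge k$
with $\bu=\xb^k$. Since the iterates are bounded, $f(\xb^j)$ converges, and
$\varepsilon_j,\gamma_j\to0$, there are nonnegative $\eta_k\to0$ such that
\[
2\langle\gb^j,\bw^k-\bw^j\rangle+\gamma_jB^2\le L\|\bw^j-\bw^k\|^2+\eta_k
\]
for all $j\ge k$. Consequently
\[
\|\bw^{j+1}-\bw^k\|^2\le(1+L\gamma_j)\|\bw^j-\bw^k\|^2+\gamma_j\eta_k .
\]
Induction on $j$ gives
$\|\bw^j-\bw^k\|^2\le\eta_k(t_j-t_k)e^{L(t_j-t_k)}$. Together with
$\bw^k-\xb^k\to0$ and $\gamma_k\to0$, this proves~\eqref{eq:flat}.
\end{proof}

\section{Conclusion}
The convergence theorem of~\cite{kung} follows from a consensus estimate and
the single inequality~\eqref{eq:key}. Dropping the quadratic term of that
inequality shows that each envelope converges along the iterates. Minimizing
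its right side shows that the envelopes approximate the objective. These two
facts give convergence of the values and criticality of all limit points. The
argument relies on weak convexity and on square summable stepsizes, so it does
not replace the continuous-time analyses~\cite{tame,zhang} for objectives with
concave kinks.

\end{document}
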